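# A note on an elementary proof of the uniform in bandwidth consistency of the kernel distribution function estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations from a continuous distribution function, Chacón and Rodríguez-Casal (2010) obtained a large-sample exponential bound for the uniform error of the kernel estimator. It holds simultaneously for all bandwidths below a sequence tending to zero, with any distribution function as the kernel. We give a short, self-contained proof with the same assumptions and the same bound. The proof compares the estimator with finitely many binomial proportions, and needs neither a separate study of the bias nor the Dvoretzky–Kiefer–Wolfowitz inequality.

*Keywords:* Binomial tail bound; Complete convergence; Distribution function; Kernel estimator; Uniform in bandwidth consistency

## 1. Introduction

When the bandwidth of a kernel estimator is chosen from the data, it is useful to control the error over a whole interval of bandwidths at once. Einmahl and Mason (2005) developed an empirical process method for such uniform in bandwidth (UiB) statements. For distribution function estimators, empirical process theory was applied by Mason and Swanepoel (2011, 2013), whose second paper includes a multivariate UiB Glivenko–Cantelli theorem.

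Let $X_1,\ldots,X_n$ be independent real random variables with distribution function $F$, and let $L$ be any distribution function. The estimator of Nadaraya (1964) with bandwidth $h>0$ is

$$F_{nh}(x)=\frac1n\sum_{i=1}^n L\left(\frac{x-X_i}{h}\right).$$

For continuous $F$, Yamato (1973) proved its almost sure uniform convergence along any sequence $h_n\to0$. Under the same assumptions, Chacón and Rodríguez-Casal (2010, Theorem 3) obtained an exponential bound for large $n$, and hence complete convergence, uniformly over $0\le h\le h_n$. They split the error into a bias term and a variation term. The first is handled through the uniform continuity of $F$. The second is reduced to the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form due to Massart (1990), which is the deep ingredient of their proof.

Our contribution is a proof of their theorem (Theorem 1 below) that dispenses with the decomposition, with uniform continuity and with the DKW inequality. One deterministic estimate removes the suprema over $x$ and $h$ together, and leaves a fixed number of binomial proportions. The tools are classical, the main one being the quantile grid from the usual proof of the Glivenko–Cantelli theorem; see Remark 1. Section 2 contains the statements and Section 3 the proofs.

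## 2. Main results

### 2.1. A deterministic inequality

Write $\|\cdot\|$ for the supremum norm on $\mathbb R$, $\mathbb I$ for an indicator, and $F_n(x)=n^{-1}\sum_{i=1}^n\mathbb I(X_i\le x)$. For $h>0$ the condition $X_i\le x-hz$ means $z\le(x-X_i)/h$, so

$$F_{nh}(x)=\int F_n(x-hz)\,\mathrm dL(z).\tag{1}$$

Following Chacón and Rodríguez-Casal (2010), we use (1) also for $h=0$, where it gives $F_n$.

Let $F$ be continuous and let $k\ge3$ be an integer. By the intermediate value theorem we can fix points $x_1<\cdots<x_{k-1}$ with $F(x_j)=j/k$. Put

$$D_{nk}=\max_{0<j<k}|F_n(x_j)-j/k|.$$

**Lemma 1.** *Let $F$ be a continuous distribution function, $L$ any distribution function and $k\ge3$. There is $b=b(k,F,L)>0$ such that, for every $n$ and all values of $X_1,\ldots,X_n$,*

$$\sup_{0\le h\le b}\|F_{nh}-F\|\le D_{nk}+3/k.$$

**Remark 1.** The quantile grid comes from the textbook proof of the Glivenko–Cantelli theorem (Billingsley, 1986), and combining it with binomial tail bounds is standard for $F_n$. Separating small from large values of $|hz|$ is the usual argument for Slutsky's lemma. Chacón and Rodríguez-Casal (2010) use the grid in the proof of their Theorem 2 and a truncation of $z$ in the proof of their Theorem 3, in both cases only for the bias. Here the two devices are applied directly to $F_n(x-hz)-F(x)$, so that one grid absorbs both the smoothing and the sampling error.

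### 2.2. The UiB theorem

Each $nF_n(x_j)$ is binomial. The only probabilistic fact we need is that a binomial variable $B$ with parameters $n$ and $p$ satisfies

$$\mathbb P(|B/n-p|>t)\le2e^{-2nt^2},\qquad t>0\tag{2}$$

(Okamoto, 1959; Hoeffding, 1963). Its short standard proof is included in Section 3.

**Theorem 1** (Chacón and Rodríguez-Casal, 2010). *Let $X_1,X_2,\ldots$ be independent with continuous distribution function $F$, let $L$ be any distribution function, and let $h_n\ge0$ tend to zero. For each $\varepsilon>0$ there is $n_0$ such that*

$$\mathbb P\left(\sup_{0\le h\le h_n}\|F_{nh}-F\|>\varepsilon\right)\le2e^{-n\varepsilon^2/2},\qquad n\ge n_0.$$

*In particular, $\sup_{0\le h\le h_n}\|F_{nh}-F\|$ tends to zero completely.*

The supremum is measurable because, by the right continuity of $L$, $F_n$ and $F$, it is unchanged when $x$ and $h$ are restricted to rational values.

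**Remark 2.** The proof gives $n_0$ explicitly. With $k=\max\{3,\lceil9/\varepsilon\rceil\}$ and $b$ from Lemma 1, the bound holds whenever

$$h_n\le b\qquad\text{and}\qquad n\ge3\varepsilon^{-2}\log k.$$

The original proof needs only a condition of the first kind. The second involves $\varepsilon$ alone, so for a given kernel and bandwidth sequence we still have $n_0=n_0(\varepsilon,F)$, exactly as in the original statement.

**Remark 3.** The DKW inequality gives $\mathbb P(\|F_n-F\|>t)\le2e^{-2nt^2}$ for all $n$ and $t>0$. Even the short proof of Reeve (2024) uses a reverse martingale, Doob's maximal inequality and a saddle point lemma. The difficulty lies in obtaining a leading constant that does not grow as $t\to0$. Theorem 1 does not require this: since $\varepsilon$ is fixed before $n$ grows, the factor $k$ from a union bound is absorbed by the exponential. Indeed, for any $c<2$, taking $k$ large enough in our proof gives the bound $2e^{-cn\varepsilon^2}$, with $n_0$ depending also on $c$.

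## 3. Proofs

**Proof of Lemma 1.** Let $\delta>0$ be the smallest gap between the points $x_1,\ldots,x_{k-1}$. Choose $b>0$ so small that $\int\mathbb I(|z|\ge\delta/b)\,\mathrm dL(z)\le1/k$. Add the points $x_0=-\infty$ and $x_k=\infty$, at which $F$ and $F_n$ both take the values $0$ and $1$, respectively.

For all real $x$ and $y$,

$$|F_n(y)-F(x)|\le D_{nk}+2/k+\mathbb I(|x-y|\ge\delta).\tag{3}$$

This is clear if $|x-y|\ge\delta$, as the left side is at most $1$. Otherwise the closed interval with endpoints $x$ and $y$ contains at most one grid point, so $x,y\in[x_{j-1},x_{j+1}]$ for some $0<j<k$. By monotonicity, $F(x)$ is then within $1/k$ of $j/k$, and $F_n(y)$ is within $D_{nk}+1/k$ of $j/k$. This proves (3).

Now put $y=x-hz$ in (3) and integrate with respect to $L$. By (1), for all $x$ and all $0\le h\le b$,

$$|F_{nh}(x)-F(x)|\le D_{nk}+2/k+\int\mathbb I(b|z|\ge\delta)\,\mathrm dL(z)\le D_{nk}+3/k.\qquad\square$$

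**Proof of (2).** The function $\psi(s)=\log(1-p+pe^s)-ps$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\le1/4$, where $q=pe^s/(1-p+pe^s)$. Hence $\mathbb Ee^{s(B-np)}=e^{n\psi(s)}\le e^{ns^2/8}$ for all real $s$. Markov's inequality with $s=\pm4t$ bounds each of the two tails by $e^{-4nt^2+2nt^2}=e^{-2nt^2}$. $\square$

**Proof of Theorem 1.** Apply Lemma 1 with $k=\max\{3,\lceil9/\varepsilon\rceil\}$, so that $3/k\le\varepsilon/3$. Once $h_n\le b$, the lemma and (2), used at each of the $k-1$ grid points, give

$$\mathbb P\left(\sup_{0\le h\le h_n}\|F_{nh}-F\|>\varepsilon\right)\le\mathbb P(D_{nk}>2\varepsilon/3)\le2k\,e^{-8n\varepsilon^2/9}.$$

Since $8/9-1/2>1/3$, the last term is at most $2e^{-n\varepsilon^2/2}$ when $n\ge3\varepsilon^{-2}\log k$. This bound is summable in $n$ for every $\varepsilon>0$, which gives complete convergence. $\square$
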